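\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algpseudocode,hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\wh}{\widehat}
\newcommand{\ov}{\overline}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cut}{cut}
\DeclareMathOperator{\sign}{sign}

\title{Inverting the Leverage Score Gradient:\\ A Sharp Threshold Between Polynomial Time and NP-Hardness}
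\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\sigma(x)$ be the leverage scores of $\diag(Ax-b)^{-1}A$, and let $g(x)$ be the gradient of $0.5\|\sigma(x)-t\|_2^2$ for a target vector $t$. Li, Song, Xu and Yin asked how to recover $x$ from $g(x)$, and analyzed Newton's method near the optimum of a regularized objective. We determine the complexity of the problem, with no warm start and no regularizer, on random polytopes with $n=d^{\alpha}$ Gaussian facet normals, for any $\alpha>1$. The answer depends on the factor $\kappa$ by which $t$ misses the scores that the model can produce. There are explicit constants $1<\kappa_1<\kappa_\infty\le\infty$, determined by the distribution of the facet offsets, that separate three phases. For $\kappa<\kappa_1$, the gradient determines $x$, and $O(\log(1/\epsilon))$ gradient evaluations recover it. For $\kappa_1<\kappa<\kappa_\infty$, uniqueness can fail, but a preimage can still be found in $\poly(n,\log(1/\epsilon))$ operations. For $\kappa>\kappa_\infty$, finding an approximate preimage is NP-hard under randomized reductions, and one gradient can have $2^{d^{\Omega(1)}}$ separated preimages. The threshold $\kappa_\infty$ always exceeds $5/3$, and no larger constant has this property.
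\end{abstract}

\section{Introduction}

The leverage scores of a tall matrix measure how much each row matters. They guide sampling algorithms for regression and weight the constraints in interior point methods. Li, Song, Wang, Yin and Yu \cite{lsw24} asked whether the scores reveal the parameter that produced them. Li, Song, Xu and Yin \cite{lsxy24} asked the same about the gradient of the fitting loss, which is what a training procedure would publish.

\begin{definition}[Leverage score gradient \cite{lsxy24}]\label{def:g}
Let $A\in\R^{n\times d}$ and $b,t\in\R^n$. Put $A_x:=\diag(Ax-b)^{-1}A$, and let $\sigma(x)\in\R^n$ be the diagonal of $A_x(A_x^\top A_x)^{-1}A_x^\top$. We define\footnote{This is the squared loss used in the computations of \cite{lsxy24}. We give the target its own letter $t$.}
\[
L(x):=0.5\|\sigma(x)-t\|_2^2,\qquad g(x):=\nabla L(x).
\]
For $\beta\ge0$, let $P_\beta:=\{x\in\R^d: Ax-b\ge\beta\one\}$.
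\end{definition}

The analysis in \cite{lsxy24} is local. It adds to $0.5\|g(x)-c\|_2^2$ a regularizer large enough to force convexity, and it assumes a starting point near the minimizer, which in general is not a preimage of $c$. The questions that matter for privacy therefore remain. Does $g(x)$ determine $x$? Can an observer with no prior estimate find a preimage efficiently?

We show that both answers depend on how well the model can fit its target.

\begin{definition}[Admissible target]\label{def:adm}
Let $\kappa\ge1$. A target $t$ is $\kappa$-admissible if $\sum_it_i=d$ and some $x^\circ\in P_\beta$ satisfies $\sigma_i(x^\circ)/\kappa\le t_i\le\kappa\,\sigma_i(x^\circ)$ for all $i\in[n]$.
\end{definition}

\begin{definition}[Global gradient inversion problem]\label{def:problem}
Given $A$, $b$, a $\kappa$-admissible $t$, an accuracy $\epsilon\in(0,0.1)$, and $c=g(x^*)$ for an unknown $x^*\in P_\beta$, find $x\in P_{\beta/2}$ with $\frac{n}{d^2}\|g(x)-c\|_2\le\epsilon$.
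\end{definition}

The factor $n/d^2$ makes the Hessian of order one in the following model.

\begin{definition}[Random design]\label{def:design}
Fix a rational $\alpha>1$ and a positive random variable $q$ with $\E q=1$ that takes finitely many rational values with rational probabilities. Fix a rational $\beta$ with $0<\beta<\min q^{-1/2}$. Let $n=\lceil d^\alpha\rceil$. Draw the rows $a_i\sim\mathcal N(0,I_d)$ of $A$ and copies $q_i$ of $q$, all independently, and put $b_i:=-q_i^{-1/2}$.
\end{definition}

The condition $\E q=1$ only fixes the unit of length. We will see that $\sigma_i(0)\approx\frac dnq_i$, so the law of $q$ is the distribution of the rescaled scores at the center. Only the design is random. The target and the hidden point are arbitrary and may depend on it.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
There are explicit constants $1<\kappa_1<\kappa_\infty\le\infty$, depending only on the law of $q$, such that the following holds for the random design.
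\begin{itemize}
\item If $\kappa<\kappa_1$, then $g$ is injective on $P_\beta$, and $O(\log(1/\epsilon))$ gradient steps from the origin recover $x^*$.
\item If $\kappa_1<\kappa<\kappa_\infty$, then $g$ need not be injective, but the inversion problem is solvable in $\poly(n,\log(1/\epsilon))$ operations. One can also compute $\poly(1/\epsilon)$ points that approximate all preimages within $\epsilon$.
\item If $\kappa>\kappa_\infty$, then the problem is NP-hard under randomized reductions, already for $\epsilon=1/\poly(n)$. Some gradients have $2^{d^{\Omega(1)}}$ separated preimages.
\end{itemize}
Moreover $\kappa_\infty>5/3$ for every law of $q$, and $5/3$ is the infimum.
\end{theorem}

For example, if all offsets $b_i$ are equal, then $\kappa_1\approx1.906$ and $\kappa_\infty=\infty$. If one offset in $17$ is half as large as the others, then $\kappa_\infty=353/153$. To our knowledge, neither a global algorithm nor a hardness result was known for inverting $g$. Our proofs use no result of \cite{lsw24,lsxy24}.

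Two thresholds appear because a target can flatten the loss in two ways. It can correlate with the normals $a_i$, which bends individual directions. This destroys uniqueness at $\kappa_1$, but it affects only a bounded number of directions, and those can be searched exhaustively. It can also put extra weight on the facets with small offsets, which lowers the curvature in all $d$ directions at once. At $\kappa_\infty$ the whole Hessian can be cancelled. An arbitrarily small further change of the target then lets us prescribe the cubic term of the loss, and we use that term to encode \textsc{Max-Cut}. The main difficulties are to exclude stray preimages throughout the polytope, and to produce exact preimages inside it when $n$ is barely superlinear in $d$.

\paragraph{Roadmap.}
Section~\ref{sec:related} discusses earlier work. Section~\ref{sec:prelim} defines the thresholds and collects facts about the design. Sections~\ref{sec:grad} and~\ref{sec:hess} compute the gradient and the Hessian. Section~\ref{sec:pd} bounds the number of flat directions, and Section~\ref{sec:alg} gives the algorithms. Section~\ref{sec:hard} constructs the targets for the negative results. Section~\ref{sec:main} proves the main theorem, and Section~\ref{sec:concl} concludes. The remaining proofs are in the appendix.

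\paragraph{Notation.}
Products and powers of vectors are entrywise. For $\zeta\in\R^n$ we write $\av{\zeta}:=\frac1n\sum_i\zeta_i$ and $|\zeta|_p:=\av{|\zeta|^p}^{1/p}$. For a $d\times d$ matrix, $|M|_p$ is the Schatten $p$-norm divided by $d^{1/p}$, so $|M|_\infty=\|M\|$ is the spectral norm. These norms increase with $p$ and satisfy H\"older's inequality. In vector expressions, $q$ means $(q_i)_{i\in[n]}$. Under $\E$, the pair $(q,a)$ is a fresh copy of $(q_1,a_1)$. We let $\omega>2$ be any exponent for which $d\times d$ matrices can be multiplied in $O(d^\omega)$ operations.

Throughout, $d$ is large and ``whp'' means with probability $1-o(1)$. Implied constants may depend on $\alpha,\beta,\kappa$, the law of $q$, and the fixed index $k$ below. We put
\[
\rho_0:=\Big(\big(\tfrac1d+\tfrac dn\big)\log n\Big)^{1/2},\qquad \rho:=\big(\tfrac1d+\tfrac dn\big)^{1/5},\qquad r:=(\log n)^{-1/3}.
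\]
Thus $\rho=d^{-\Theta(1)}$ and $\rho_0\log n\le\rho^2$.

\section{Related Work}\label{sec:related}

\paragraph{Leverage score.}
The scores $\sigma(x)$ are the weights in the gradient of Vaidya's volumetric barrier \cite{v96}. Finding a row scaling with prescribed scores is the problem of radial isotropic position \cite{b98,f02}. It is a convex problem with fast algorithms \cite{jlt25}. That theory does not apply here, since we observe $d$ partial derivatives instead of $n$ scores. The mixing bound in Lemma~\ref{lem:design} is a form of the expansion of random frames used in \cite{klr19,fm20}.

\paragraph{Gradient inversion.}
Attacks that reconstruct training data from gradients were popularized by \cite{zlh19}, and provable attacks on neural networks appear in \cite{wll23}. There the unknown is the data, whereas here it is the parameter. Solving $g(x)=c$ means finding a critical point of $L(x)-c^\top x$. Deciding whether a cubic polynomial has a critical point is NP-hard \cite{az22}, and approximate versions are studied in \cite{ah26}. Those reductions choose the function freely. We control only the target, up to a constant factor, on a design that we do not choose.

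\paragraph{Thresholds and techniques.}
The classical example of a sharp transition from polynomial time to NP-hardness is the hard-core model \cite{w06,s10}, where the transition occurs at the uniqueness threshold. In our problem the two thresholds always differ. We borrow the idea of searching over a few bad eigenvectors from \cite{v92,abs15}, and the leave-one-out method from high-dimensional statistics \cite{ebb13}.

\section{Preliminary}\label{sec:prelim}

\begin{definition}[Thresholds]\label{def:thr}
Let $\chi_k^2$ be a chi-square variable with $k$ degrees of freedom, independent of $q$. Put
\[
Y_k:=q\,(q\chi^2_k/k-\E q^2),\qquad Y_\infty:=q\,(q-\E q^2).
\]
For $1\le k\le\infty$, we define
\begin{align*}
D_k(\kappa)&:=\max\big\{\E[(\theta-1)qY_k]:\ 1/\kappa\le\theta\le\kappa,\ \E[\theta q]=1\big\},\\
\kappa_k&:=\inf\big\{\kappa\ge1:\ D_k(\kappa)\ge\tfrac23\E q^3\big\}.
\end{align*}
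Here $\theta$ ranges over functions of $(q,\chi_k^2)$, or of $q$ if $k=\infty$, and $\inf\emptyset=\infty$.
\end{definition}

\begin{lemma}\label{lem:thr}
Let $[y]_\kappa:=\max\{(\kappa-1)y,(1/\kappa-1)y\}$. Let $y_k:(0,1)\to\R$ be the decreasing rearrangement of $Y_k$ under the probability measure with density $q$. Then, we have
\begin{itemize}
\item Part 1. The maximum defining $D_k$ is attained, $D_k$ is continuous and nondecreasing, and
\[
D_k(\kappa)=\min_{\xi\in\R}\E\big[q\,[Y_k-\xi]_\kappa\big]=(\kappa-\kappa^{-1})\int_0^{1/(\kappa+1)}\big(y_k(s)-\E[qY_k]\big)\,\mathrm ds .
\]
\item Part 2. If $\kappa<\kappa_\infty$, then $\kappa<\kappa_k$ for some finite $k$.
\item Part 3. $1<\kappa_1<\infty$ and $D_\infty(\kappa_1)<D_1(\kappa_1)=\frac23\E q^3$. Hence $\kappa_1<\kappa_\infty$.
\item Part 4. $\kappa_\infty>5/3$, and the infimum of $\kappa_\infty$ over all laws of $q$ is $5/3$.
\end{itemize}
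\end{lemma}

Next we record a uniform law of large numbers. We apply it only to a bounded number of functions.

\begin{fact}\label{fac:lln}
Fix $j$ and $C$. Let $\Psi(q,a,y)$, with $y\in\R^j$, be measurable and satisfy
\[
|\Psi(q,a,y)|\le C(1+\|y\|_2^2),\quad |\Psi(q,a,y)-\Psi(q,a,y')|\le C(1+\|y\|_2^2+\|y'\|_2^2)\|y-y'\|_2 .
\]
Then whp, for all $U\in\R^{d\times j}$ with columns of norm at most $1$,
\[
\frac1n\sum_i\Psi(q_i,a_i,U^\top a_i)=\E\Psi(q,a,U^\top a)+O(\rho_0).
\]
\end{fact}

For $\zeta\in\R^n$ and $M\in\R^{d\times d}$, define
\[
\cM(\zeta):=\frac1n\sum_i\zeta_ia_ia_i^\top,\qquad Q(M):=\big(a_i^\top Ma_i/d\big)_{i\in[n]}.
\]
These maps are adjoint: $\av{\zeta\,Q(M)}=\tr[\cM(\zeta)M]/d$.

\begin{lemma}\label{lem:design}
Whp, we have
\begin{itemize}
\item Part 1. $\|a_i\|_2^2=(1+O(\rho_0))d$ for all $i$, and $\|A^\top A\|\le2n$.
\item Part 2. $|\cM(\zeta)-\av\zeta I|_2=O(\rho_0)|\zeta|_2$ for all $\zeta$. For $p\in\{1,2,\infty\}$, both $\cM$ and $Q$ have norm at most $2$ with respect to $|\cdot|_p$.
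\item Part 3. For every unit vector $v$, the vector $z=Av$ satisfies $|(z^2-\log n)_+|_1=O(\rho_0)$. Hence $|e\,(1+z^2)|_1=O(\rho^2)$ whenever $|e|_\infty=O(1)$ and $|e|_2=O(\rho_0)$.
\item Part 4. Every $x\in P_0$ satisfies $\|x\|_2\le r$.
\end{itemize}
\end{lemma}

The proofs are in Appendix~\ref{app:prelim}. Although the polytope has small Euclidean radius, individual slacks and scores change by constant factors or more across it.

\section{Gradient Computation}\label{sec:grad}

We rescale the loss and extend it smoothly beyond the polytope. This lets us work on a Euclidean ball without tracking individual slacks.

\begin{definition}[Extended loss]\label{def:ext}
Let $w(s):=1/(s^2+(\beta/2-s)_+^8)$. This function is positive, is $C^7$ with bounded derivatives of orders $0$ to $7$, and equals $s^{-2}$ for $s\ge\beta/2$. At a point $x$, we write $w,w',w''$ for the vectors obtained by applying $w$ and its derivatives to $Ax-b$. We define
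\[
H:=\cM(w),\quad K:=H^{-1},\quad \wh\sigma(x):=w\,Q(K),\quad \wh t:=\tfrac nd t,\quad \wh L(x):=0.5\av{(\wh\sigma(x)-\wh t)^2},
\]
and $\wh g:=\nabla\wh L$, $\wh c:=\frac n{d^2}c$.
\end{definition}

On $P_{\beta/2}$ we have $\wh\sigma=\frac nd\sigma$ and $\wh g=\frac n{d^2}g$. Also $\av{\wh\sigma(x)}=1$ for all $x$, so adding a constant to all entries of $\wh t$ does not change $\wh g$.

\begin{lemma}\label{lem:grad}
Whp, for all $\|x\|_2\le1$ and all targets with $|\wh t|_\infty=O(1)$, we have
\begin{itemize}
\item Part 1. $\av w=\Theta(1)$, and $\|H\|$, $\|K\|$, $|\wh\sigma(x)|_\infty$ are $O(1)$.
\item Part 2. With $p:=\wh\sigma(x)-\wh t$,
\begin{equation}\label{eq:grad}
\wh g(x)=\frac1nA^\top\Big(w'\,\big(p\,Q(K)-Q(K\cM(pw)K)\big)\Big).
\end{equation}
This can be evaluated in $O(nd^{\omega-1})$ operations.
\item Part 3. Let $\wh g^{(i)}$ be given by \eqref{eq:grad} with $a_i$ replaced by $0$ everywhere. Then $\wh g^{(i)}$ does not depend on $(a_i,q_i,\wh t_i)$, and $\|\wh g(x)-\wh g^{(i)}(x)\|_2=O(\sqrt d/n)$ for all $i$.
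\end{itemize}
\end{lemma}

The proof is in Appendix~\ref{app:grad}.

\section{Hessian Computation}\label{sec:hess}

The exact Hessian involves two derivatives of a matrix inverse. The next lemma replaces that inverse by a scalar. When $\alpha$ is close to $1$, the derivatives of $H$ are large in spectral norm, so the proof controls them in the norms $|\cdot|_2$ and $|\cdot|_1$.

\begin{lemma}\label{lem:mf}
Let $\ov\sigma(x):=w/\av w$ and $\ov L(x):=0.5\av{(\ov\sigma(x)-\wh t)^2}$. Whp, for all $\|x\|_2\le1$ and all $|\wh t|_\infty=O(1)$, we have
\[
|\wh\sigma(x)-\ov\sigma(x)|_2=O(\rho_0),\quad \|\wh g(x)-\nabla\ov L(x)\|_2=O(\rho),\quad\|\nabla^2\wh L(x)-\nabla^2\ov L(x)\|=O(\rho).
\]
\end{lemma}

\begin{lemma}\label{lem:hess}
Whp, for all $\|x\|_2\le1$, all $|\wh t|_\infty=O(1)$ and all unit vectors $v$, with $z=Av$, we have
\begin{itemize}
\item Part 1. $|(\wh\sigma(x)-q)(1+z^2)|_1=O(\|x\|_2+\rho)$.
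\item Part 2. $v^\top\nabla^2\wh L(x)v=4\E q^3-6\av{(\wh t-q)\,q\,(qz^2-\E q^2)}+O(\|x\|_2+\rho)$.
\end{itemize}
\end{lemma}

Both proofs are in Appendix~\ref{app:hess}.

\section{Hessian is Positive Definite in All but a Few Directions}\label{sec:pd}

\begin{lemma}\label{lem:pd}
Let $k$ be finite and $\kappa<\kappa_k$. There are constants $0<\mu<\Lambda$ such that whp, for every $\kappa$-admissible $t$, we have
\begin{itemize}
\item Part 1. $\|\nabla^2\wh L(x)\|\le\Lambda$ and $\|\nabla^2\wh L(x)-\nabla^2\wh L(0)\|\le\mu$ for all $\|x\|_2\le2r$.
\item Part 2. The $k$-th smallest eigenvalue of $\nabla^2\wh L(0)$ is at least $3\mu$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\mu:=\frac23\E q^3-D_k(\kappa)>0$. Write $\wh t=\theta\,\wh\sigma(x^\circ)$ with $\theta\in[1/\kappa,\kappa]^n$ and $\|x^\circ\|_2\le r$. Then $|\wh t|_\infty=O(1)$ by Lemma~\ref{lem:grad}.

{\bf Proof of Part 1.} The main term in Part 2 of Lemma~\ref{lem:hess} is bounded and does not depend on $x$. The error is $O(r)=o(1)$.

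{\bf Proof of Part 2.} Let $U\in\R^{d\times k}$ have orthonormal columns, and define $Y\in\R^n$ by $Y_i:=q_i(q_i\|U^\top a_i\|_2^2/k-\E q^2)$. Let $\xi$ be the minimizer in Lemma~\ref{lem:thr}. We have
\begin{align*}
\av{(\wh t-q)Y}
&=\av{(\wh t-q)(Y-\xi)}+o(1)\\
&=\av{(\theta-1)q(Y-\xi)}+o(1)\\
&\le\av{q\,[Y-\xi]_\kappa}+o(1)\\
&=D_k(\kappa)+o(1),
\end{align*}
where the first step uses $\av{\wh t}=1$ and $\av q=1+o(1)$, the second is Part 1 of Lemma~\ref{lem:hess} at $x^\circ$, the third uses the range of $\theta$, and the last is Fact~\ref{fac:lln}. All errors are uniform in $U$ and $t$. By Part 2 of Lemma~\ref{lem:hess},
\[
\tfrac1k\tr[U^\top\nabla^2\wh L(0)U]\ge4\E q^3-6D_k(\kappa)-o(1)=6\mu-o(1).
\]
So the mean of the $k$ smallest eigenvalues is at least $3\mu$, and hence so is the largest of them.
\end{proof}

\section{Subspace Enumeration Method}\label{sec:alg}

Algorithm~\ref{alg:main} searches a grid in the $k-1$ flattest directions and runs projected gradient descent in the others. Line~\ref{line:V} needs an eigendecomposition only to constant accuracy. For $k=1$ we have $V=\{0\}$, and no Hessian is needed.

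\begin{algorithm}[!ht]
\caption{Listing all preimages}\label{alg:main}
\begin{algorithmic}[1]
\Procedure{ListPreimages}{$A,b,t,c,k,\epsilon$}
\State Find a subspace $V$ of dimension $k-1$ with $\nabla^2\wh L(0)\succeq2\mu I$ on $V^\perp$ \label{line:V}
\For{each $u$ in an $\epsilon$-net of $\{u\in V:\|u\|_2\le r\}$ of size $O(\epsilon^{-(k-1)})$}
\State $y\gets0$
\For{$\lceil(\Lambda/\mu)\log(1/\epsilon)\rceil$ steps}
\State $y\gets$ the point of $\{y'\in V^\perp:\|y'\|_2\le r\}$ nearest to $y-\Lambda^{-1}(\wh g(u+y)-\wh c)$
\EndFor
\State Add $u+y$ to the list
\EndFor
\State \Return the list
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:list}
Let $\kappa<\kappa_k$. Whp, for every $\kappa$-admissible $t$ and every $c$, each $x^*\in P_\beta$ with $\|\wh g(x^*)-\wh c\|_2\le\epsilon$ is within $O(\epsilon)$ of a point returned by Algorithm~\ref{alg:main}. This remains true if every evaluation of $\wh g$ has error $O(\epsilon)$.
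\end{lemma}

\begin{proof}
Write $x^*=u^*+y^*$ with $u^*\in V$ and $y^*\in V^\perp$. Both parts have norm at most $r$. Take a net point $u$ within $\epsilon$ of $u^*$. By Lemma~\ref{lem:pd}, the function $f(y):=\wh L(u+y)-\wh c^\top y$ has Hessian between $\mu I$ and $\Lambda I$ on the ball of radius $r$ in $V^\perp$. So each inner step is a $(1-\mu/\Lambda)$-contraction whose fixed point is the minimizer $y_u$ of $f$ on that ball. The final iterate is within $O(\epsilon)$ of $y_u$, also when each step has error $O(\epsilon)$. Finally,
\begin{align*}
\mu\|y^*-y_u\|_2^2&\le(\nabla f(y^*)-\nabla f(y_u))^\top(y^*-y_u)\\
&\le\nabla f(y^*)^\top(y^*-y_u)\\
&\le(\Lambda+1)\epsilon\|y^*-y_u\|_2,
\end{align*}
where the first step is strong convexity, the second is the optimality of $y_u$, and the last uses $\|\wh g(u+y^*)-\wh g(x^*)\|_2\le\Lambda\epsilon$.
\end{proof}

The grid costs a power of $1/\epsilon$. To find one preimage we can avoid this cost, because near a list point the problem reduces to an analytic equation in $k-1$ variables.

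\begin{lemma}\label{lem:hp}
Let $\kappa<\kappa_k$. Whp, every instance of Definition~\ref{def:problem} can be solved in $(n\log(1/\epsilon))^{O(k)}$ operations.
\end{lemma}

The proof is in Appendix~\ref{app:hp}.

\section{Hardness of Inversion}\label{sec:hard}

Section~\ref{sec:pop} explains how a target shapes the loss. Section~\ref{sec:noninj} treats $\kappa>\kappa_1$, and Section~\ref{sec:cut} treats $\kappa>\kappa_\infty$.

\subsection{Population Loss}\label{sec:pop}

For a square-integrable function $T(q,a)$, define
\[
W(x):=\E\,w(q^{-1/2}+a^\top x),\qquad
\cL_T(x):=\frac{\E\,w(q^{-1/2}+a^\top x)^2}{2W(x)^2}-\frac{\E[T\,w(q^{-1/2}+a^\top x)]}{W(x)} .
\]
The function $W$ is radial, is bounded below on the unit ball, and equals $1+O(\|x\|_2^2)$. By H\"older's inequality, the derivatives of $\cL_T$ of order at most $4$ have operator norm $O(1+\|T\|_{L^2})$ on the unit ball. Those of $\cL_T-\cL_{T'}$ have norm $O(\|T-T'\|_{L^2})$. The computation of Lemma~\ref{lem:hess}, with expectations in place of averages, is exact at the origin: for unit $v$,
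\begin{equation}\label{eq:pophess}
v^\top\nabla^2\cL_T(0)v=4\E q^3-6\E\big[(T-q)\,q\,(q(a^\top v)^2-\E q^2)\big].
\end{equation}

\begin{lemma}\label{lem:plant}
Let $\kappa'<\kappa$ be a constant, and let $T$ satisfy $\E T=1$ and $1/\kappa'\le T/q\le\kappa'$. Put $T_i:=T(q_i,a_i)$ and $\wh t_i:=T_i+1-\av T$. Then whp $t$ is $\kappa$-admissible, and for all $\|x\|_2\le1$,
\[
\|\wh g(x)-\nabla\cL_T(x)\|_2=O(\rho),\qquad\|\nabla^2\wh L(x)-\nabla^2\cL_T(x)\|=O(\rho).
\]
\end{lemma}

\begin{proof}
Fact~\ref{fac:lln} gives $\av T=1+o(1)$ and $\|\cM(q)-I\|=o(1)$. So $\wh\sigma_i(0)=(1+o(1))q_i$ uniformly in $i$, and $x^\circ=0$ witnesses admissibility. Up to a constant, $\ov L=\av{w^2}/(2\av w^2)-\av{Tw}/\av w$. Apply Fact~\ref{fac:lln} to these three averages and their first two directional derivatives, and then apply Lemma~\ref{lem:mf}.
\end{proof}

Our targets have the form $T=\theta q+\lambda\phi(q)\psi(a)$, where $\E[\theta q]=1$, the values of $\theta$ lie in a compact subset of $(1/\kappa,\kappa)$, and $\psi$ is odd with $|\psi|\le3$. Given $\theta$ and $\phi$, we fix a rational constant $\lambda>0$ so small that Lemma~\ref{lem:plant} applies. With $f(s):=-\E[\phi(q)w(q^{-1/2}+s)]$, we have
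\begin{equation}\label{eq:split}
\cL_T(x)=\cL_{\theta q}(x)+\frac{\lambda}{W(x)}\E[\psi(a)f(a^\top x)],
\end{equation}
and $f'(0)=2\E[\phi q^{3/2}]$, $f'''(0)=24\E[\phi q^{5/2}]$. We always choose $\phi$ so that $f'''(0)=2$.

Let $\tau$ and $Z$ be the first coordinates of $x$ and $a$. As a bounded substitute for the third Hermite polynomial, we use
\[
h(s):=\tfrac{e^{1/2}}3\sin s-\tfrac{e^2}6\sin2s .
\]
It is odd, $|h|<2$, $\E h'(Z)=0$ and $\E h'''(Z)=1$. Gaussian integration by parts gives $\E[Zh(Z)]=0$ and $\E[Z^3h(Z)]=1$. Therefore
\begin{equation}\label{eq:h}
\E[h(Z)f(a^\top x)]=\tau^3/3+O(\|x\|_2^4).
\end{equation}

\subsection{Loss of Injectivity}\label{sec:noninj}

\begin{lemma}\label{lem:noninj}
If $\kappa>\kappa_1$, then whp there is a $\kappa$-admissible $t$ for which $g$ is not injective on $P_\beta$.
\end{lemma}

\begin{proof}
Let $\theta(q,Z^2)$ attain $D_1(\kappa_1)$, let $\phi$ be constant, and let $\psi=h(Z)$. By \eqref{eq:pophess}, $\nabla^2\cL_{\theta q}(0)=\diag(0,\mu_0I)$, where
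\[
\mu_0=4\E q^3-6\E[(\theta-1)qY_\infty]\ge6\big(D_1(\kappa_1)-D_\infty(\kappa_1)\big)>0 .
\]
The function $\cL_{\theta q}$ is even, so by \eqref{eq:split} and \eqref{eq:h} the cubic term of $\cL_T$ is $\lambda\tau^3/3$. Lemma~\ref{lem:plant} gives
\[
\nabla^2\wh L(\pm\sqrt\rho\,e_1)=\diag(\pm2\lambda\sqrt\rho,\ \mu_0I)+O(\rho).
\]
These two matrices have determinants of opposite signs. Both points are interior to $P_\beta$, since whp $\max_i|A_{i,1}|=O(\sqrt{\log n})$. An injective continuous map on a connected open subset of $\R^d$ has constant local degree \cite{l78}, so its Jacobian determinant cannot take both signs.
\end{proof}

\subsection{Encoding \textsc{Max-Cut}}\label{sec:cut}

Let $\kappa>\kappa_\infty$. By Lemma~\ref{lem:thr}, some $\theta(q)$ with values in $(1/\kappa,\kappa)$ satisfies $\E[\theta q]=1$ and $\E[(\theta-1)qY_\infty]=\frac23\E q^3$. These equations are rational and linear, so we take $\theta$ rational. The function $\cL_{\theta q}$ is radial, and by \eqref{eq:pophess} its Hessian at $0$ vanishes. Since $\kappa_\infty<\infty$, the variable $q$ is not constant. So we can choose $\phi$, with algebraic values, such that $f'(0)=0$ and $f'''(0)=2$.

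\begin{definition}[Hard instance]\label{def:hard}
Put
\[
m:=\lfloor\rho^{-1/70}\rfloor,\quad\delta:=m^{-10},\quad\gamma:=m^{-11},\quad\eta:=m^{-22},\quad\epsilon_*:=\lambda\eta^2\delta^2 .
\]
Take a graph on $[m]$ with edge set $E$ and adjacency matrix $G$, and an integer $0\le\ell\le|E|$. Let $B:=(I+G/(2m))^{-1/2}$, with columns $B_j$, and let $R^2:=m+(|E|-2\ell+1)/m$. Write $x=(\tau,u,y)$ and $a=(Z,a',a'')$ with $u,a'\in\R^m$, and put $x_\perp:=(u,y)$. Define
\[
\psi_0(a):=(1-3\delta)h(Z)+\delta Z+\frac\gamma6\sum_{j=1}^m\big((B_j^\top a')^3-3\|B_j\|_2^2\,B_j^\top a'\big).
\]
Let $\psi$ be $\psi_0$ clipped to $[-3,3]$, and let $t$ be the target of Lemma~\ref{lem:plant} for $T=\theta q+\lambda\phi\psi$. Finally, put $c_0:=(\delta R^2,\gamma B\one,0)$ and $\wh c:=\lambda\eta^2c_0$.
\end{definition}

We have $\frac12I\preceq B^{-2}\preceq\frac32I$ and $m/2\le R^2\le3m/2$. For $\varsigma\in\{\pm1\}^m$, let $\cut(\varsigma)$ be the number of edges that it cuts. Then
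\begin{equation}\label{eq:cut}
R^2-\|B^{-1}\varsigma\|_2^2=(2\cut(\varsigma)-2\ell+1)/m .
\end{equation}
The instance is designed to imitate the cubic form
\[
\cC(x):=\tau^3/3+\delta\tau\|x_\perp\|_2^2+\gamma F(u),\qquad F(u):=\tfrac13\textstyle\sum_j(B_j^\top u)^3,
\]
which satisfies
\begin{equation}\label{eq:C}
\nabla\cC(x)-c_0=\Big(\tau^2+\delta(\|x_\perp\|_2^2-R^2),\ \ \gamma B((Bu)^2-\one)+2\delta\tau u,\ \ 2\delta\tau y\Big).
\end{equation}
The first coordinate confines $x_\perp$ to the ball of radius $R$. The second block forces $Bu$ to be close to a sign vector. By \eqref{eq:cut}, the two are compatible only for large cuts.

A Taylor expansion justifies this picture only at polynomially small distances from the origin. Part 2 of the next lemma handles the rest of the polytope.

\begin{lemma}\label{lem:loc}
For the instance of Definition~\ref{def:hard}, whp we have
\begin{itemize}
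\item Part 1. The map $\cE(x):=\wh g(\eta x)/(\lambda\eta^2)-\nabla\cC(x)$ and its Jacobian have norm $O(m^{-20.5})$ for $\|x\|_2\le3\sqrt m$.
\item Part 2. $\|\wh g(x)\|_2\ge\lambda\delta\|x\|_2^2/2-O(\rho)$ for all $\|x\|_2\le r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\cL$ be the function \eqref{eq:split} with $\psi_0$ in place of $\psi$. Put $X:=\psi_0-(1-3\delta)h(Z)$, so that $\|X\|_{L^{16}}=O(\delta+\gamma m)=O(m^{-10})$. Clipping acts only where $|X|\ge1$, so $|\psi-\psi_0|\le X^8$ and $\|\psi-\psi_0\|_{L^2}=O(m^{-80})=O(\rho)$. Hence the estimates of Lemma~\ref{lem:plant} hold with $\cL$ in place of $\cL_T$.

Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E[\psi_0f(a^\top x)]=(1-3\delta)\E[h(Z)f(a^\top x)]+\delta\tau J_1(x)+\gamma F(u)J_3(x),
\end{equation}
where $J_1(x):=\E f'(a^\top x)=\|x\|_2^2+O(\|x\|_2^4)$ and $J_3(x):=\frac12\E f'''(a^\top x)=1+O(\|x\|_2^2)$. Both functions are radial.

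{\bf Proof of Part 1.} The function $\cL_{\theta q}$ is even and has zero Hessian at $0$. So by \eqref{eq:split}, \eqref{eq:h} and \eqref{eq:stein}, the cubic Taylor polynomial of $\cL$ is $\cL(0)+\lambda\cC$. The fourth derivative is bounded, so on the unit ball
\begin{equation}\label{eq:taylor}
\nabla\cL(x)=\lambda\nabla\cC(x)+O(\|x\|_2^3),\qquad\nabla^2\cL(x)=\lambda\nabla^2\cC(x)+O(\|x\|_2^2).
\end{equation}
Thus $\cE$ has norm $O(\eta m^{3/2}+\rho/\eta^2)$, and its Jacobian has norm $O(\eta m+\rho/\eta)$. Since $\rho\le m^{-70}$, both are $O(m^{-20.5})$.

{\bf Proof of Part 2.} It suffices to show $\|\nabla\cL(x)\|_2\ge\lambda\delta\|x\|_2^2/2$ for $0<\|x\|_2\le r$. If $|\tau|\ge\|x_\perp\|_2$, then \eqref{eq:taylor} gives $\partial_\tau\cL\ge\lambda\|x\|_2^2/2-O(\|x\|_2^3)\ge\lambda\|x\|_2^2/3$.

Now let $|\tau|<\|x_\perp\|_2$. The error in \eqref{eq:taylor} may be much larger than $\delta\|x\|_2^2$, so we compute the non-radial part of the gradient exactly. Put $\Gamma(x):=\E[h'(Z)f'(a^\top x)]$. Integration by parts gives
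\[
\nabla\E[h(Z)f(a^\top x)]=\Gamma(x)e_1+\E[h(Z)f''(a^\top x)]\,x .
\]
Since $\cL_{\theta q},W,J_1,J_3$ are radial, there is a scalar $\nu(x)$ with
\begin{equation}\label{eq:nonradial}
\nabla\cL(x)=\nu(x)\,x+\frac\lambda W\Big(\big((1-3\delta)\Gamma+\delta J_1\big)e_1+\gamma J_3\,(0,\nabla F(u),0)\Big).
\end{equation}

We claim that $\Gamma(x)\ge0$. For fixed $\|x\|_2$, the value $\Gamma$ depends only on the covariance $\tau$ of $Z$ and $a^\top x$. Differentiating in the covariance differentiates both factors (Price's theorem \cite{p58}):
\[
\frac{\mathrm d^j\Gamma}{\mathrm d\tau^j}=\E[h^{(j+1)}(Z)f^{(j+1)}(a^\top x)].
\]
At $\tau=0$ the two variables are independent and $\E h'(Z)=\E h''(Z)=0$, so $\Gamma$ and its first derivative vanish there. The second derivative is $f'''(0)\E h'''(Z)+O(\|x\|_2)=2+o(1)$. This proves the claim.

The component of $e_1$ orthogonal to $x$ has length $\|x_\perp\|_2/\|x\|_2\ge1/\sqrt2$. Take the inner product of \eqref{eq:nonradial} with the unit vector along this component. Since $\|\nabla F(u)\|_2=O(\|u\|_2^2)$ and $\gamma=\delta/m$, we get
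\[
\|\nabla\cL(x)\|_2\ge\frac\lambda W\Big(\frac{\delta J_1}{\sqrt2}-O(\gamma\|x\|_2^2)\Big)\ge\frac{\lambda\delta}2\|x\|_2^2 .\qedhere
\]
\end{proof}

\begin{lemma}[Approximate preimages give large cuts]\label{lem:sound}
Whp, if $x=(\tau,u,y)$ satisfies $\eta x\in P_{\beta/2}$ and $\|\wh g(\eta x)-\wh c\|_2\le\epsilon_*$, then $\cut(\sign(Bu))\ge\ell$.
\end{lemma}

\begin{proof}
By Lemma~\ref{lem:design}, $\|\eta x\|_2\le r$. Part 2 of Lemma~\ref{lem:loc} gives
\[
\delta\|x\|_2^2/2\le\|c_0\|_2+\delta^2+O(\rho/\eta^2)\le2\delta m .
\]
So $\|x\|_2\le2\sqrt m$, and Part 1 gives $\|\nabla\cC(x)-c_0\|_2\le2\delta^2$. The first coordinate of \eqref{eq:C} yields $\|u\|_2^2\le R^2+2\delta$ and $|\tau|=O(\sqrt{\delta m})$. With $\varsigma:=\sign(Bu)$, the second block yields
\[
\|Bu-\varsigma\|_2\le\|(Bu)^2-\one\|_2=O\big((\delta^2+\delta^{3/2}m)/\gamma\big)=O(m^{-3}).
\]
Hence $\|B^{-1}\varsigma\|_2^2\le R^2+O(m^{-5/2})<R^2+1/m$. By \eqref{eq:cut}, $\cut(\varsigma)\ge\ell$.
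\end{proof}

\begin{lemma}[Large cuts give exact preimages]\label{lem:complete}
Whp, for every $\varsigma\in\{\pm1\}^m$ with $\cut(\varsigma)\ge\ell$, there is $x_\varsigma\in P_\beta$ with $\wh g(x_\varsigma)=\wh c$, whose $u$-block is within $\eta m^{-3/2}$ of $\eta B^{-1}\varsigma$.
\end{lemma}

The proof is in Appendix~\ref{app:complete}. A contraction argument produces the preimage, and Part 3 of Lemma~\ref{lem:grad} shows that it satisfies all $n$ constraints.

\section{Main Result}\label{sec:main}

Our upper bounds count arithmetic operations and comparisons. Our lower bound is for randomized Turing machines that may read any number of bits of each real input.

\begin{theorem}[Main result]\label{thm:main}
Let $(A,b)$ be the design of Definition~\ref{def:design}, and fix $\kappa\ge1$. The constants of Definition~\ref{def:thr} satisfy $1<\kappa_1<\kappa_\infty$ and $\kappa_\infty>5/3$, where $5/3$ is best possible. Moreover, we have
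\begin{itemize}
\item Part 1. Let $\kappa<\kappa_1$. Whp, for every $\kappa$-admissible $t$, the map $g$ is injective on $P_\beta$. Every $x^*\in P_\beta$ is recovered from $g(x^*)$ within distance $\epsilon$ in $O(nd^{\omega-1}\log(1/\epsilon))$ operations. If $\epsilon\ge C\rho$ for a suitable constant $C$, then $O(nd\log(1/\epsilon))$ operations suffice.
\item Part 2. Let $\kappa>\kappa_1$. Whp, $g$ is not injective on $P_\beta$ for some $\kappa$-admissible $t$.
\item Part 3. Let $\kappa<\kappa_\infty$. Whp, every instance of Definition~\ref{def:problem} is solved in $\poly(n,\log(1/\epsilon))$ operations. In $\poly(n,1/\epsilon)$ operations one can compute $\poly(1/\epsilon)$ points such that every preimage of $c$ in $P_\beta$ is within $\epsilon$ of one of them.
\item Part 4. Let $\kappa>\kappa_\infty$. Suppose a randomized algorithm runs in time $\poly(n,1/\epsilon)$ and, for all large $d$ and a set of designs of probability at least $0.01$, solves every instance of Definition~\ref{def:problem} with probability at least $2/3$. Then $\mathsf{NP}=\mathsf{RP}$.
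\item Part 5. Let $\kappa>\kappa_\infty$. Whp, there are a $\kappa$-admissible $t$ and a vector $c$ with at least $2^m$ preimages in $P_\beta$ at pairwise distances at least $m^{-22}$, where $m=d^{\Theta(1)}$.
\end{itemize}
\end{theorem}

\begin{proof}
The claims about the constants are in Lemma~\ref{lem:thr}.

{\bf Proof of Part 1.} By Lemma~\ref{lem:pd} with $k=1$, the function $\wh L$ is strongly convex on a ball containing $P_\beta$, so $g$ is injective on $P_\beta$. Algorithm~\ref{alg:main} returns a single point, and Lemmas~\ref{lem:grad} and~\ref{lem:list} give the first bound. For the second, use $\nabla\ov L$ in place of $\wh g$. It costs $O(nd)$ operations and has error $O(\rho)$ by Lemma~\ref{lem:mf}.

{\bf Proof of Part 2.} This is Lemma~\ref{lem:noninj}.

{\bf Proof of Part 3.} By Lemma~\ref{lem:thr}, $\kappa<\kappa_k$ for a constant $k$. Apply Lemmas~\ref{lem:list} and~\ref{lem:hp}.

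{\bf Proof of Part 4.} Deciding whether a graph has a cut with at least $\ell$ edges is NP-complete \cite{gjs76}. Given a graph, choose $d$ polynomial in its size so that $m$ is at least the number of vertices, and pad it with isolated vertices. Draw the design and form the instance of Definition~\ref{def:hard}. Its entries can be produced to any requested precision in time polynomial in $n$ and the number of bits. Run the algorithm with accuracy $\epsilon_*=1/\poly(n)$, stopping at its time bound. Let $u$ be the middle block of the output, and accept if $\cut(\sign(Bu))\ge\ell$.

If no such cut exists, we never accept. If one exists, then by Lemmas~\ref{lem:plant} and~\ref{lem:complete} the instance whp meets the promise of Definition~\ref{def:problem}. By Lemma~\ref{lem:sound}, we accept with probability at least $\frac23(0.01-o(1))$.

{\bf Proof of Part 5.} Apply Lemma~\ref{lem:complete} to the empty graph with $\ell=0$. Then $B=I$, every sign vector qualifies, and the preimages are at least $\eta(2-2m^{-3/2})\ge\eta$ apart.
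\end{proof}

\begin{remark}
The transition also holds within the model of Part 4. Algorithm~\ref{alg:main} tolerates errors in the gradient, and \eqref{eq:grad} inverts only a well-conditioned matrix, so $O(\log(n/\epsilon))$ bits suffice. Running it with accuracy $\epsilon/n$ and testing the list solves Definition~\ref{def:problem} in $\poly(n,1/\epsilon)$ bit operations when $\kappa<\kappa_\infty$.
\end{remark}

\begin{remark}
In \cite{lsxy24} the target is introduced as the leverage score vector of the design. Our hard instances can be put in that form. Their targets lie in $(0,1)^n$ and sum to $d$, and the rows of $A$ are in general position. So $t$ is the score vector of $SA$ for a positive diagonal matrix $S$ \cite{b98}, and $(SA,Sb)$ defines the same $A_x$ and the same $g$ as $(A,b)$.
\end{remark}

\section{Conclusion}\label{sec:concl}

On random polytopes, we have located the misfit at which the leverage score gradient stops determining the parameter, and the strictly larger misfit at which inverting it becomes NP-hard. If the model fits its target within a factor $5/3$, a published gradient always narrows the parameter to a short list that can be computed efficiently.

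The hardness is for worst-case targets on typical designs, so it is not a privacy guarantee for a given target. The critical values $\kappa=\kappa_1$ and $\kappa=\kappa_\infty$ remain open, as does the regime $n=O(d)$, where the scalar approximation of Section~\ref{sec:hess} no longer applies.

\newpage
\appendix

\paragraph{Roadmap.}
Appendix~\ref{app:prelim} proves the statements of Section~\ref{sec:prelim}. Appendices~\ref{app:grad} and~\ref{app:hess} treat the gradient and the Hessian. Appendix~\ref{app:hp} gives the high-precision algorithm, and Appendix~\ref{app:complete} constructs the exact preimages.

\section{Preliminary}\label{app:prelim}

\begin{proof}[Proof of Lemma~\ref{lem:thr}]
Write $\Pr_*$ and $\E_*$ for the probability measure with density $q$ and its expectation.

{\bf Proof of Part 1.} For every feasible $\theta$ and every $\xi$,
\[
\E_*[(\theta-1)Y_k]=\E_*[(\theta-1)(Y_k-\xi)]\le\E_*[Y_k-\xi]_\kappa .
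\]
Choose $\xi$ with $\Pr_*[Y_k>\xi]\le\frac1{\kappa+1}\le\Pr_*[Y_k\ge\xi]$. Put $\theta=\kappa$ where $Y_k>\xi$ and $\theta=1/\kappa$ where $Y_k<\xi$. Where $Y_k=\xi$, use a value in $[1/\kappa,\kappa]$ that makes $\E_*\theta=1$. This $\theta$ gives equality. Its value $\E_*[\theta(Y_k-\E_*Y_k)]$ is the stated integral, which is continuous in $\kappa$. Monotonicity holds because the feasible set grows with $\kappa$.

{\bf Proof of Part 2.} We have $|D_k(\kappa)-D_\infty(\kappa)|\le\kappa\,\E_*|Y_k-Y_\infty|=O(k^{-1/2})$, with a constant independent of $k$. So $D_k(\kappa)<\frac23\E q^3$ for large $k$.

{\bf Proof of Part 3.} We have $D_1(1)=0$. Since $Y_1$ is unbounded above, the integral formula gives $D_1(\kappa)\to\infty$. So $1<\kappa_1<\infty$. Let $\xi$ be the quantile chosen in Part 1 for $k=1$ and $\kappa=\kappa_1$. Since $\E[Y_1\mid q]=Y_\infty$, Jensen's inequality gives
\[
D_\infty(\kappa_1)\le\E_*[Y_\infty-\xi]_{\kappa_1}<\E_*[Y_1-\xi]_{\kappa_1}=D_1(\kappa_1).
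\]
The second inequality is strict because, given some value of $q$, the variable $Y_1-\xi$ takes both signs with positive probability.

{\bf Proof of Part 4.} Let $\ov q:=\E_*q=\E q^2$. Since $q(\ov q-q)\le\ov q^2/4$,
\[
\E_*|Y_\infty|=\E_*q^2-\ov q^2+2\E_*[q(\ov q-q)_+]\le\E_*q^2-\ov q^2/2<\E q^3 .
\]
Also $D_\infty(\kappa)\le(\kappa-1)\E_*|Y_\infty|$. So $D_\infty(5/3)<\frac23\E q^3$ and $\kappa_\infty>5/3$.

Now let $q$ take two values $q_0$ and $Mq_0$, where $M>1$, $\Pr_*[q=Mq_0]=\pi$ and $q_0=1-\pi+\pi/M$. For $\kappa\le1/\pi-1$, Part 1 gives $D_\infty(\kappa)=(\kappa-1)\pi q_0^2(M-1)(M-\pi(M-1))$. Since $\E q^3=q_0^2(1-\pi+\pi M^2)$,
\[
\kappa_\infty=1+\frac{2(1-\pi+\pi M^2)}{3\pi(M-1)(M-\pi(M-1))}
\]
whenever the right side is at most $1/\pi-1$. For $M=j^2$ and $\pi=j^{-3}$, this tends to $5/3$ as $j\to\infty$. The example in the introduction is $M=4$, $\pi=1/5$.
\end{proof}

\begin{proof}[Proof of Fact~\ref{fac:lln}]
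For fixed $U$, the summands are independent with subexponential norm $O(1)$. By Bernstein's inequality \cite{v18}, a deviation $s\le1$ has probability at most $2e^{-\Omega(ns^2)}$. Take $s=C'\sqrt{d\log n/n}$ with $C'$ large, and take a union bound over an $n^{-3}$-net of the matrices $U$, which has $e^{O(d\log n)}$ points. Whp $\|a_i\|_2^2\le2d$ for all $i$. Then the average and the expectation are both $O(d^{3/2})$-Lipschitz in $U$, so the bound extends from the net to all $U$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:design}]
{\bf Proof of Part 1.} Use the chi-square tail bound, and Fact~\ref{fac:lln} with $\Psi=y^2$.

{\bf Proof of Part 2.} View $X_i:=a_ia_i^\top-I$ as a vector in the Euclidean space of symmetric matrices. Its covariance is twice the identity, and $\|X_i\|_F^2\le5d^2$ when $\|a_i\|_2^2\le2d$. We use the following form of the matrix Chernoff bound \cite{t12}. A sum $S$ of independent positive semidefinite $N\times N$ matrices, each of norm at most $\Delta$, satisfies $\|S\|=O(\|\E S\|+\Delta\log N)$ with probability at least $1-1/N$. Apply it to the operators $X_i\otimes X_i$, set to zero when $\|a_i\|_2^2>2d$. Whp none is set to zero, so $\|\sum_iX_i\otimes X_i\|=O(n+d^2\log d)$. Hence
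\[
|\cM(\zeta)-\av\zeta I|_2^2=\frac1{dn^2}\Big\|\sum_i\zeta_iX_i\Big\|_F^2=O\Big(\frac{n+d^2\log d}{dn}\Big)|\zeta|_2^2=O(\rho_0^2)|\zeta|_2^2 .
\]
This also bounds $\cM$ for $p=2$. The bounds for $p=1$ and $p=\infty$ follow from Part 1, and those for $Q$ follow by duality.

{\bf Proof of Part 3.} For a standard normal $Z$, we have $\E(Z^2-\log n)_+\le4/\sqrt n$. Apply Fact~\ref{fac:lln}. Then $|e(1+z^2)|_1\le(1+\log n)|e|_2+O(\rho_0)|e|_\infty=O(\rho^2)$.

{\bf Proof of Part 4.} Let $s:=\max q^{-1/2}/r$. Then $\E(Z-s)_+=n^{-o(1)}$, which is much larger than $\rho_0$. By Fact~\ref{fac:lln}, for every unit $v$ some $i$ has $a_i^\top v<-s$. So the ray through $v$ leaves $P_0$ before distance $r$.
\end{proof}

\section{Gradient}\label{app:grad}

Here and in Appendix~\ref{app:hess}, a dot denotes the derivative in a unit direction $v$, and $z=Av$. Thus $\dot w=w'z$, $\ddot w=w''z^2$ and $|z|_2^2\le2$.

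\begin{proof}[Proof of Lemma~\ref{lem:grad}]
{\bf Proof of Part 1.} With probability at least $1/2$, a fresh row has $|a^\top x|\le3$ and $|a^\top v|\ge1/2$. So the expectations of $\av w$ and of $v^\top Hv=\av{wz^2}$ are $\Omega(1)$, and Fact~\ref{fac:lln} gives $\av w=\Omega(1)$ and $\|K\|=O(1)$. The other bounds follow from Lemma~\ref{lem:design}, as $w$ is bounded.

{\bf Proof of Part 2.} We have
\begin{align*}
v^\top\wh g(x)&=\av{p\,w'z\,Q(K)}-\av{pw\,Q(K\cM(w'z)K)}\\
&=\av{p\,w'z\,Q(K)}-\av{w'z\,Q(K\cM(pw)K)},
\end{align*}
where the first step uses $\dot K=-K\cM(w'z)K$, and the second uses adjointness twice. This is \eqref{eq:grad}. Each application of $\cM$ or $Q$ takes $O(n/d)$ products of $d\times d$ matrices.

{\bf Proof of Part 3.} Every term of \eqref{eq:grad} that contains $q_i$ or $\wh t_i$ has a factor $a_i$, which gives the first claim. Put $\Delta:=\sqrt d/n$. Removing row $i$ changes $H$, and hence $K$, by a rank-one matrix of spectral norm $O(d/n)$. Such a matrix has $|\cdot|_2$-norm $O(\Delta)$.

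We now apply Part 2 of Lemma~\ref{lem:design} repeatedly, noting that all factors stay bounded in $|\cdot|_\infty$. Outside entry $i$, the vectors $Q(K)$ and $p$ change by $O(\Delta)$ in $|\cdot|_2$. The $i$-th term of $\cM(pw)$ has rank one and spectral norm $O(d/n)$, so $\cM(pw)$ changes by $O(\Delta)$ in $|\cdot|_2$. The same then holds for $K\cM(pw)K$.

Thus, outside entry $i$, the vector multiplying $\frac1nA^\top$ in \eqref{eq:grad} changes by $O(\Delta)$ in $|\cdot|_2$. Finally, $\|\frac1nA^\top\zeta\|_2\le\sqrt2|\zeta|_2$ for all $\zeta$, and entry $i$ contributes $O(\|a_i\|_2/n)=O(\Delta)$.
\end{proof}

\section{Hessian}\label{app:hess}

\begin{proof}[Proof of Lemma~\ref{lem:mf}]
Write $O_p(s)$ for a term of $|\cdot|_p$-norm $O(s)$. Part 2 of Lemma~\ref{lem:design} gives
\[
H=\av wI+O_2(\rho_0),\qquad\dot H=\av{\dot w}I+O_2(\rho_0),\qquad\ddot H=\av{\ddot w}I+O_1(\rho^2).
\]
For the third identity, split $z^2$ into $\min\{z^2,\log n\}$, to which the mixing bound applies, and $(z^2-\log n)_+=O_1(\rho_0)$.

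Let $\nu:=1/\av w$, so that $\nu,\dot\nu,\ddot\nu$ are $O(1)$. We have
\[
K-\nu I=\nu K(\av wI-H),\qquad\dot K=-K\dot HK,\qquad\ddot K=2\dot KH\dot K-K\ddot HK .
\]
The last two identities also hold for the scalars $\nu$ and $\av w$. Since $\|H\|$ and $\|K\|$ are bounded, H\"older's inequality gives in turn
\[
K=\nu I+O_2(\rho_0),\qquad\dot K=\dot\nu I+O_2(\rho_0),\qquad\ddot K=\ddot\nu I+O_1(\rho^2).
\]
Put $e:=Q(K)-\nu\one$. Since $Q(I)=\one+O_\infty(\rho_0)$, we get $|e|_\infty=O(1)$, $|e|_2+|\dot e|_2=O(\rho_0)$ and $|\ddot e|_1=O(\rho^2)$.

The difference $\zeta:=\wh\sigma-\ov\sigma$ equals $we$, so $\zeta=O_2(\rho_0)$. By Part 3 of Lemma~\ref{lem:design}, both $|z^2e|_1$ and $|ze|_2^2$ are $O(\rho^2)$. Hence
\[
\dot\zeta=w'ze+w\dot e=O_2(\rho),\qquad\ddot\zeta=w''z^2e+2w'z\dot e+w\ddot e=O_1(\rho^2).
\]
Entrywise, $\dot{\ov\sigma}=O(1+|z|)$ and $\ddot{\ov\sigma}=O(1+z^2)$. With $p=\wh\sigma-\wh t$, the first two derivatives of $\wh L-\ov L$ in direction $v$ are
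\[
\av{p\dot\zeta}+\av{\zeta\dot{\ov\sigma}}\qquad\text{and}\qquad\av{\dot\zeta(2\dot{\ov\sigma}+\dot\zeta)}+\av{p\ddot\zeta}+\av{\zeta\ddot{\ov\sigma}} .
\]
Every term is $O(\rho)$. For the last one we use Part 3 of Lemma~\ref{lem:design} again.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:hess}]
Put $\Delta:=\|x\|_2+\rho$. Call a vector $e$ small if $|e_i|=O(\min\{1,|a_i^\top x|\}+\Delta)$ for all $i$. A small vector is bounded, and Fact~\ref{fac:lln} with $\Psi=\min\{1,|y_1|\}(1+y_2^2)$ shows that it satisfies $|e(1+z^2)|_1=O(\Delta)$.

The vectors $w-q$, $w'+2q^{3/2}$ and $w''-6q^2$ are small, because $w,w',w''$ are bounded Lipschitz functions. With Fact~\ref{fac:lln}, this gives
\[
\av w=1+O(\Delta),\qquad\av{\dot w}=O(\Delta),\qquad\av{\ddot w}=6\E q^2+O(\Delta).
\]
By the quotient rule, there are small vectors $e,e',e''$ with
\[
\ov\sigma=q+e,\qquad\dot{\ov\sigma}=-2q^{3/2}z+e'(1+|z|),\qquad\ddot{\ov\sigma}=6q(qz^2-\E q^2)+e''(1+z^2).
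\]

{\bf Proof of Part 1.} Combine the first identity with Lemma~\ref{lem:mf} and Part 3 of Lemma~\ref{lem:design}.

{\bf Proof of Part 2.} Substitute the three identities into $v^\top\nabla^2\ov L(x)v=\av{\dot{\ov\sigma}^2}+\av{(\ov\sigma-\wh t)\ddot{\ov\sigma}}$. Then use $\av{q^3z^2}=\E q^3+O(\rho_0)$ and Lemma~\ref{lem:mf}.
\end{proof}

\section{High Precision}\label{app:hp}

We use one result from real algebraic geometry \cite{bpr96}. The feasibility of $O(k)$ polynomial inequalities of degree $O(N)$ in at most $k$ real variables can be decided in $(kN)^{O(k)}$ operations.

\begin{proof}[Proof of Lemma~\ref{lem:hp}]
Let $\wh g(x^*)=\wh c$ with $x^*=u^*+y^*\in P_\beta$, and let $\Pi$ be the projection onto $V^\perp$. By Lemma~\ref{lem:list}, we can compute $n^{O(k)}$ points, one of which, $x_0=u_0+y_0$, is within $n^{-5}$ of $x^*$. We run the procedure below from every point, abandon any run that divides by zero, and return an output that meets Definition~\ref{def:problem}. It suffices to analyze the run from $x_0$.

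Near $x^*$, formula \eqref{eq:grad} with $w(s)=s^{-2}$ is a rational function of $x$. On the complex ball of radius $1/n$ around $x^*$, the slacks change by $o(1)$, and so does $H$ in spectral norm. Hence $\wh g$ is holomorphic and $O(1)$ on that ball. By Cauchy's estimates, its Jacobian is within $O(1/n)$ of $\nabla^2\wh L(x^*)$ on the complex ball of radius $n^{-3}$.

Fix a complex $u$ with $\|u-u^*\|_2\le n^{-4}$, and consider
\[
y\mapsto y-\Lambda^{-1}\Pi(\wh g(u+y)-\wh c)
\]
on the complex ball $\|y-y^*\|_2\le n^{-3}/2$ in $V^\perp$. By Lemma~\ref{lem:pd}, this map is a $(1-\frac\mu{2\Lambda})$-contraction. It moves $y^*$ by $O(n^{-4})$, so it preserves the ball. Let $y_N(u)$ be the $N$-th iterate from $y_0$, and put $\Theta(u):=\wh g(u+y_N(u))-\wh c$. Then $\Theta$ is holomorphic and $O(1)$ for $\|u-u_0\|_2\le n^{-4}/2$. For $u=u^*$ the fixed point is $y^*$. So $\|\Theta(u^*)\|_2\le\epsilon/4$ when $N$ is a large enough multiple of $\log(1/\epsilon)$.

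Let $\Theta_N$ be the Taylor polynomial of $\Theta$ of degree $N$ at $u_0$. For $\|u-u_0\|_2\le n^{-5}$, Cauchy's estimates bound the term of degree $j$ by $O((2/n)^j)$, so $\|\Theta(u)-\Theta_N(u)\|_2\le\epsilon/4$. We compute $\Theta_N$ by running the iteration on power series in $k-1$ variables truncated at degree $N$. This takes $\poly(n)N^{O(k)}$ operations.

The real system $\|u-u_0\|_2^2\le n^{-10}$, $\|\Theta_N(u)\|_2^2\le\epsilon^2/4$ is satisfied by $u^*$, and every solution has $\|\Theta(u)\|_2\le3\epsilon/4$. By bisecting coordinates with the decision procedure, we find a real $u$ within $\epsilon n^{-6}$ of a solution. Since $\Theta$ is $O(n^4)$-Lipschitz there, $\|\Theta(u)\|_2\le\epsilon$. The point $u+y_N(u)$ is real and within $n^{-3}$ of $x^*$, so it lies in $P_{\beta/2}$. We output it.
\end{proof}

\section{Exact Preimages}\label{app:complete}

\begin{proof}[Proof of Lemma~\ref{lem:complete}]
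{\bf Proof of existence.} Use coordinates $\xi=(s,u,y)$ and put $x(\xi):=\eta(\sqrt\delta\,s,u,y)$. Define
\[
\Phi(\xi):=\frac1{\lambda\eta^2}\diag(\delta,\gamma I,\delta^{3/2}I)^{-1}\big(\wh g(x(\xi))-\wh c\big).
\]
By \eqref{eq:C}, $\Phi=\Phi_0+\Phi_1$, where
\[
\Phi_0(\xi):=\big(s^2+\|u\|_2^2+\|y\|_2^2-R^2,\ \ B((Bu)^2-\one),\ \ 2sy\big),
\]
and $\Phi_1$ is the sum of $(0,2m^{-4}su,0)$ and the error $\cE$, magnified by at most $\delta^{-3/2}=m^{15}$. By Lemma~\ref{lem:loc}, $\Phi_1$ and its Jacobian have norm $O(m^{-3})$ for $\|\xi\|_2\le2\sqrt m$.

Let $\cut(\varsigma)\ge\ell$. Put $\ov u:=B^{-1}\varsigma$ and $\ov s:=(R^2-\|\ov u\|_2^2)^{1/2}$. By \eqref{eq:cut}, $\ov s\ge m^{-1/2}$. The point $\ov\xi:=(\ov s,\ov u,0)$ has norm $R$ and is a zero of $\Phi_0$. The Jacobian of $\Phi_0$ there is
\[
J=2\begin{pmatrix}\ov s&\ov u^\top&0\\0&B\diag(\varsigma)B&0\\0&0&\ov sI\end{pmatrix},\qquad\text{so}\quad\|J^{-1}\|=O(\sqrt m/\ov s)=O(m).
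\]
The Jacobian of $\Phi_0$ is $O(1)$-Lipschitz. So on the closed ball of radius $m^{-3/2}$ around $\ov\xi$, the map $\xi\mapsto\xi-J^{-1}\Phi(\xi)$ is $O(m^{-1/2})$-Lipschitz. It moves the center by $O(m^{-2})$. It therefore has a fixed point in the ball.

Let $\cB_\varsigma$ be the image of this ball under $\xi\mapsto x(\xi)$, and let $x_\varsigma\in\cB_\varsigma$ be the image of the fixed point. Then $\wh g(x_\varsigma)=\wh c$. The set $\cB_\varsigma$ does not depend on the design. The contraction also gives $\|\xi-\xi'\|_2=O(m)\|\Phi(\xi)-\Phi(\xi')\|_2$ on the ball. Undoing the scaling, we get
\begin{equation}\label{eq:inv}
\|x-x'\|_2=O(m^{38})\,\|\wh g(x)-\wh g(x')\|_2\qquad\text{for all }x,x'\in\cB_\varsigma .
\end{equation}

{\bf Proof of feasibility.} A constant shift of the target does not change $\wh g$, so we may compute $\wh g$ with the target $(T_j)_{j\in[n]}$. With this choice, $\wh g^{(i)}$ is independent of $a_i$. Let $x^{(i)}$ be the lexicographically first minimizer of $\|\wh g^{(i)}(x)-\wh c\|_2$ over $\cB_\varsigma$. It is independent of $a_i$ and has norm at most $2\eta\sqrt m$. So
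\[
\Pr\big[|a_i^\top x^{(i)}|>2\eta m^{3/2}\big]\le2e^{-m^2/2}.
\]
By a union bound, whp $|a_i^\top x^{(i)}|=o(1)$ for all $n2^m$ pairs $(i,\varsigma)$.

By minimality and Lemma~\ref{lem:grad},
\[
\|\wh g^{(i)}(x^{(i)})-\wh c\|_2\le\|\wh g^{(i)}(x_\varsigma)-\wh g(x_\varsigma)\|_2=O(\sqrt d/n).
\]
A second use of Lemma~\ref{lem:grad} gives $\|\wh g(x^{(i)})-\wh g(x_\varsigma)\|_2=O(\sqrt d/n)$. By \eqref{eq:inv} and $\|a_i\|_2=O(\sqrt d)$,
\[
|a_i^\top(x_\varsigma-x^{(i)})|=O(m^{38}d/n)=O(m^{38}\rho^5)=o(1).
\]
Thus every slack of $x_\varsigma$ equals $q_i^{-1/2}+o(1)>\beta$, and $x_\varsigma\in P_\beta$.
\end{proof}

\end{document}
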